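# Evaluating Dynamic Treatment Regimes under Truncation by Death When Survival Depends on Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Lu and Yang (2025) proposed a multiply robust estimator of the always-survivor value of a two-stage treatment regime. Their assumptions force survival to be unrelated to the intermediate covariates, given baseline covariates and treatments. We remove this restriction, weaken principal ignorability, and allow any number $K$ of decisions. Our estimator is semiparametrically efficient, and it is consistent whenever two of three working models are correct at each stage. This gives $3^K$ scenarios, and no estimator can add another while remaining uniformly consistent. We also show that the variance reported in the earlier work is not the efficiency bound under its own assumptions: a second estimator never has larger asymptotic variance and can improve on it by an arbitrary factor.

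## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from the patient's history so far (Robins, 1986; Murphy, 2003). In intensive care, the measurements that guide these choices, such as organ failure scores, also predict death. Death leaves outcomes such as functional status undefined, so regimes cannot be compared by their population mean. Principal stratification (Frangakis and Rubin, 2002) compares them among always-survivors, the patients who would live under every treatment sequence.

For a single decision, principal ignorability leads to weighting estimators (Ding and Lu, 2017), triply robust estimators (Jiang et al., 2022) and policy learning methods (Chu et al., 2023). Recent work studies bounds when it fails (Huang and Jiang, 2026; Park et al., 2026). Among longitudinal methods, Tchetgen Tchetgen (2014) handles post-treatment covariates for a point treatment, and Josefsson and Daniels (2021) give a Bayesian analysis of time-varying exposures. Ohnishi (2026) bounds two-period effects when principal strata confound the second treatment.

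The closest work is Park, Lu and Yang (2025), hereafter PLY. For two decisions, their Theorems 1–4 identify the always-survivor value and give an estimator that is consistent in five scenarios, asymptotically normal, and stated to be efficient. Formulas for more decisions are given without proof. Their Assumption 4, however, says that the intermediate covariates do not predict subsequent death once baseline covariates and treatments are known. When this fails, their formula can rank treatments in the wrong order. When it holds, it restricts the observed data, and their estimator does not use that information.

**Contributions.** We address both cases, for every number $K$ of decisions.

1. We identify the always-survivor value with no restriction on which recorded covariates predict death, under weaker forms of monotonicity and principal ignorability. We find all testable implications of these assumptions and show that the conditioning history in our ignorability assumption cannot be lengthened (Section 3).
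2. We derive the efficient influence function and an estimator that attains the bound and is consistent in $3^K$ scenarios. A lower bound shows that this list is maximal (Section 4, Theorems 3–5).
3. Under the restriction imposed by PLY, we find a smaller efficiency bound and attain it (Section 4, Theorem 6).
4. We give inference for a learned policy without smoothness or margin conditions (Section 5).

Section 6 contains two exact examples. Regularity conditions and proofs are in Appendix A.1, and technical details are in Appendix A.2.

## 2 Background and related work

**Notation.** The number $K$ is fixed. At stage $k$ we record covariates $X_k$, a treatment $A_k\in\{0,1\}$ and a censoring indicator $C_k$. If $C_k=0$, we also record a survival indicator $S_k$. Covariates take values in standard Borel spaces. Follow-up is tracked by $R_1=1$ and $R_{k+1}=R_k(1-C_k)S_k$. The outcome $Y=X_{K+1}$ is seen when $R_{K+1}=1$. We observe $n$ independent trajectories and write $\mathbb E_n$ for their average.

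Bars denote histories, and $H_k=(\bar X_k,\bar A_{k-1})$. Conditioning on $H_k$ always includes $R_k=1$. A product containing a zero indicator is zero. Put $I_k^a=\mathbf 1\{R_k=1,A_k=a,C_k=0\}$ and

$$
\varphi_k^a=\mathbb E[I_k^a\mid H_k],\qquad M_k^af=\mathbb E[S_kf(H_{k+1})\mid H_k,I_k^a=1],\qquad p_k^a=M_k^a1 .
$$

A policy $\pi$ assigns treatment $\pi_k(H_k)$. A superscript $\pi$ on these symbols means $a=\pi_k(H_k)$.

The potential variables $S_k^{\bar a}$ and $X_{k+1}^{\bar a}$ depend on $\bar a\in\{0,1\}^K$ only through $\bar a_k$. Death is absorbing, and $X_{k+1}^{\bar a}$ takes a dummy value when $S_k^{\bar a}=0$. Write $S_0^{\bar a}=1$ and $H_k^{\bar a}=(\bar X_k^{\bar a},\bar a_{k-1})$.

**Assumption 1** (Consistency, sequential randomization and positivity).

(i) Observed variables equal their potential versions under the treatments received.

(ii) On $\{\bar A_{k-1}=\bar a_{k-1}\}$, the pair $(A_k,C_k)$ is independent of $(S_j^{\bar a},X_{j+1}^{\bar a})_{j\ge k}$ given $H_k$.

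(iii) For some $\epsilon>0$ and $L<\infty$, we have $\varphi_k^a,p_k^a\ge\epsilon$ and $\mathbb E[Y^2\mid H_K,A_K,R_{K+1}=1]\le L^2$.

These are the routine conditions of PLY. We state randomization and ignorable censoring jointly, which is how their proofs use them. We bound a second moment, rather than a mean, because we study variances.

**Principal stratification.** Let $G=\min_{\bar a}S_K^{\bar a}$ indicate an always-survivor. The target, as in PLY, is

$$V_{\rm AS}(\pi)=\mathbb E[Y^\pi\mid G=1].$$

Let $\lambda(\bar a)=\max\{k:a_k=1\}$ be the time of the last treatment, with $\lambda(\mathbf 0)=0$.

**Assumption 2** (Monotonicity relative to no treatment). $S_K^{\bar a}\ge S_K^{\mathbf 0}$ for all $\bar a$.

**Assumption 3** (Principal ignorability after the last treatment). For every $\bar a\ne\mathbf 0$:

(i) $\mathbb E[Y^{\bar a}\mid\bar X_K^{\bar a},G=1]=\mathbb E[Y^{\bar a}\mid \bar X_K^{\bar a},S_K^{\bar a}=1]$;

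(ii) $G$ is independent of $\bar X_K^{\bar a}$ given $\bar X^{\bar a}_{\lambda(\bar a)}$ and $S_K^{\bar a}=1$.

Part (ii) concerns a patient who survives to the end. Measurements taken after her last treatment must say nothing further about whether she would have survived untreated. Earlier measurements may be arbitrarily informative, and (ii) is empty when $a_K=1$.

For $K=2$, the monotonicity and principal ignorability assumptions of PLY imply Assumptions 2 and 3. Their additional Assumption 4 is equivalent to the following condition (Appendix A.2):

$$
p_k^a(H_k)\ \text{ depends only on }(X_1,\bar A_{k-1}),\quad\text{for all }k,a. \tag{1}
$$

Among our results, only Theorem 6 assumes (1).

*Table 1: Main notation.*

| Symbol | Description |
|---|---|
| $\varphi_k^a$ | Probability of receiving $a$ and remaining uncensored at stage $k$ |
| $p_k^a$ | Probability of surviving stage $k$ under $a$ |
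| $s_k^a$ | Probability of surviving to the end with $a$ at stage $k$ and no later treatment |
| $s_k$ | Abbreviation of $s_k^0$ |
| $Q_k$ | Always-survivor value from stage $k$ onward |
| $\Gamma_K$ | Share of always-survivors among survivors with a given history |

## 3 Nonparametric identification

Starting from $s_{K+1}=1$ and $Q_{K+1}=Y$, define backward in $k$

$$
s_k^a=M_k^as_{k+1},\qquad s_k=s_k^0,\qquad Q_k=\frac{M_k^\pi(s_{k+1}Q_{k+1})}{s_k^\pi}. \tag{2}
$$

Also put $D=\mathbb E[s_1]$ and, with empty products equal to one,

$$
\Gamma_k=\prod_{j\le k}\frac{s_j(H_j)}{s_j^{A_j}(H_j)},\qquad r_k=\frac{s_k}{\varphi_k^\pi s_k^\pi},\qquad W_k=\prod_{j\le k}I_j^\pi S_jr_j .
$$

**Theorem 1.** *Under Assumptions 1–3, $\mathbb P(G=1\mid\bar X_K^{\bar a},S_K^{\bar a}=1)=\Gamma_K(\bar X_K^{\bar a},\bar a)$ for every $\bar a$. For every policy,*

$$
V_{\rm AS}(\pi)=\frac{\mathbb E[s_1Q_1]}{D}=\frac{\mathbb E[W_KY]}{D}. \tag{3}
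$$

Recursion (2) is Q-learning in which each survivor is weighted by her chance of living to the end without further treatment. Under (1) these weights cancel, and for $K=2$ we recover Theorem 1 of PLY.

The ratios $s_k^a/s_k$ are the multiplicative blip functions of Robins (1994), applied to survival. Theorem 1 shows that the reciprocal of their product is a principal score.

We next ask whether less could be assumed. Let $t:\{0,1\}^K\to\{0,\dots,K\}$ vanish exactly at $\mathbf 0$. Write PI($t$) for Assumption 3 with $t$ in place of $\lambda$. A larger $t$ gives a weaker assumption.

**Theorem 2.**

*(i) An observed-data law satisfying Assumption 1(iii) arises from a model satisfying Assumptions 1–3 if and only if $\Gamma_K\le1$ almost surely on $\{R_K=1\}$.*

*(ii) Assumptions 1, 2 and PI($t$) identify the values of all policies if and only if every initial segment $\bar a_k$ has a continuation $\bar a$ with $t(\bar a)\le k$. In particular, no $t\ge\lambda$ other than $\lambda$ identifies them.*

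By (i), our model imposes no equality constraint on the data. The proof of (ii) shows that every identifying assumption in this family implies Assumption 3, after possibly exchanging the two treatment labels following some treatment histories.

## 4 Multiply robust off-policy evaluation

Define two pseudo-outcomes by $T_{K+1}=1$, $Z_{K+1}=Y$ and

$$
\begin{aligned}
T_k&=s_k+\frac{I_k^0}{\varphi_k^0}\,(S_kT_{k+1}-s_k),\\
Z_k&=T_kQ_k+I_k^\pi S_kr_k\,(Z_{k+1}-T_{k+1}Q_k).
\end{aligned} \tag{4}
$$

Efficiency statements refer to smooth submodels with bounded scores. They are made at laws for which the inequality in Theorem 2(i) is strict:

$$
\Gamma_K\le1-\kappa\ \text{ on }\{R_K=1,\bar A_K\ne\mathbf 0\},\quad\text{for some }\kappa>0. \tag{5}
$$

**Theorem 3.** *In the model given by Assumptions 1–3, at a law satisfying (5), the efficient influence function of $V_{\rm AS}(\pi)$ is*

$$
\psi_\pi=\frac{Z_1-V_{\rm AS}(\pi)T_1}{D}=\frac1D\sum_{k=0}^KW_kT_{k+1}(Q_{k+1}-Q_k),
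$$

*where $Q_0=V_{\rm AS}(\pi)$. The efficiency bound is $\Upsilon(\pi)=\mathbb E[\psi_\pi^2]$.*

Substituting fitted functions $(\hat\varphi_k^a,\hat s_k^a,\hat Q_k)$ into (4) gives the estimator

$$
\hat V(\pi)=\mathbb E_n[\hat Z_1]\big/\mathbb E_n[\hat T_1].
$$

Fitting (2) by ordinary sequential regression would pass late-stage misspecification back to earlier stages. We instead fit to the pseudo-outcomes, an idea used for the g-formula by Luedtke et al. (2017) and Rotnitzky et al. (2017). For parametric models, fit each $\varphi_k$ separately. Then, for $k=K,\dots,1$, choose $\beta_k$ and $\zeta_k$ to minimize the Euclidean norms of

$$
\begin{aligned}
&\mathbb E_n\Big[\sum_aI_k^af_k^a(H_k)\{S_k\hat T_{k+1}-s_k^a(H_k;\beta_k)\}\Big],\\
&\mathbb E_n\Big[I_k^\pi S_kg_k(H_k)\{\hat Z_{k+1}-\hat T_{k+1}Q_k(H_k;\zeta_k)\}\Big],
\end{aligned} \tag{6}
$$

where $f_k^a$ and $g_k$ are chosen vectors of regressors.

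For a function of $H_k$, let $\|f\|^2=\mathbb E[R_kf(H_k)^2]$. Define

$$
\delta_k^\varphi=\max_a\|\hat\varphi_k^a-\varphi_k^a\|,\qquad \delta_k^s=\max_a\|\hat s_k^a-s_k^a\|,\qquad \delta_k^Q=\|\hat Q_k-Q_k\|,
$$

$$
\Delta_k=\delta_k^\varphi\delta_k^s+\delta_k^\varphi\delta_k^Q+\delta_k^s\delta_k^Q .
$$

The following is our main result.

**Theorem 4.** *Suppose Assumptions 1–3 and the regularity conditions in Appendix A.1.4 hold.*

*(i) With the parametric fits (6), $\hat V(\pi)\to V_{\rm AS}(\pi)$ in probability if, at each stage, at least two of the models for $\varphi_k$, $(s_k^0,s_k^1)$ and $Q_k$ are correct. The correct pair may change from stage to stage.*

*(ii) With arbitrary fits such that $\sum_k\Delta_k=o_p(1)$,*

$$\hat V(\pi)-V_{\rm AS}(\pi)=O_p\Big(n^{-1/2}+\sum_k\Delta_k\Big).$$

*(iii) If all errors $\delta_k^\varphi,\delta_k^s,\delta_k^Q$ are $o_p(1)$ and $\sum_k\Delta_k=o_p(n^{-1/2})$, then*

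$$
\sqrt n\{\hat V(\pi)-V_{\rm AS}(\pi)\}=\sqrt n\,\mathbb E_n[\psi_\pi]+o_p(1)\ \overset d\to\ \mathcal N(0,\Upsilon(\pi)).
$$

Only errors from the same stage are multiplied, whereas PLY assume a product rate for every pair of nuisance functions. For $K=1$, part (i) is the triple robustness of Jiang et al. (2022). Table 2 gives the comparison for $K=2$. Under (1), our $s_2^a$, $s_1^a$, $Q_2$ and $Q_1$ correspond to $p_2$, $p_1^am_{p_2}^{a0}$, $\mu_2^\pi$ and $m_{\mu_2}^\pi$ in PLY.

*Table 2: The nine scenarios for $K=2$. Roman numerals mark the five scenarios in Table 3 of PLY, with their model for $m_{p_2}$ taken to cover both first-stage arms.*

| Correct at stage 1 | Stage 2: $\varphi,s$ | Stage 2: $\varphi,Q$ | Stage 2: $s,Q$ |
|---|---|---|---|
| $\varphi,s$ | (i) | new | (iii) |
| $\varphi,Q$ | new | (ii) | (iv) |
| $s,Q$ | new | new | (v) |

Any further scenario would permit two wrong functions at one stage. The next theorem rules this out for all estimators.

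**Theorem 5.** *Let $\pi$ always treat. Fix a stage $k$, two of its three nuisance functions, and $\delta,\delta'\in(0,1/4]$. There are fixed working functions, a law $P_0$ and a family $\mathcal P$ of laws, all compatible with Assumptions 1–3 for $\epsilon=1/4$ and $L=1$, such that:*

*(a) under $P_0$, at least two working functions are correct at every stage;*

*(b) under each $P\in\mathcal P$, all working functions are correct except the chosen two, whose errors are at most $2\delta$ and $2\delta'$;*

*(c) for every $n$ and every estimator $\tilde V$,*

$$\sup_{P\in\mathcal P\cup\{P_0\}}P^n\big(|\tilde V-V_{\rm AS}(\pi;P)|\ge\delta\delta'\big)\ge\tfrac12 .$$

Thus, without further structure, no estimator is uniformly consistent over our $3^K$ scenarios together with another pattern of correct functions. Nor can any estimator satisfy the bound in Theorem 4(ii) uniformly with one of its $3K$ products deleted.

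We now return to restriction (1). Let $p_k^\circ(X_1)$ and $s_k^\circ(X_1)=\prod_{j\ge k}p_j^\circ(X_1)$ be $p_k^0$ and $s_k$ along the untreated sequence. Put $J_k=\prod_{j\le k}I_j^0$ and $\bar\varphi_k(X_1)=\mathbb P(J_k=1\mid X_1,J_{k-1}S_{k-1}=1)$, with $J_0S_0=1$. Consider the weights

$$
\ell_k=\frac{J_k}{\prod_{j\le k}\varphi_j^0(H_j)},\qquad \bar\ell_k=\frac{J_k}{\prod_{j\le k}\bar\varphi_j(X_1)},\qquad \widetilde W_k=s_1\prod_{j\le k}\frac{I_j^\pi S_j}{\varphi_j^\pi p_j^\pi}.
$$

Writing $V=V_{\rm AS}(\pi)$, define

$$
\psi[\ell]=\frac1D\Big[(Q_1-V)\Big\{s_1+\sum_{k=1}^K\ell_k(S_ks_{k+1}^\circ-s_k^\circ)\Big\}+\sum_{k=1}^K\widetilde W_k(Q_{k+1}-Q_k)\Big], \tag{7}
$$

and define $\psi[\bar\ell]$ likewise. For $K=2$, $\psi[\ell]$ is the influence function in Theorem 2 of PLY. Write $\Upsilon_{\rm PLY}=\mathbb E[\psi[\ell]^2]$ and $\Upsilon_{\rm B}=\mathbb E[\psi[\bar\ell]^2]$. Let $\hat V_{\rm B}$ be the value of $V$ at which the bracket in (7), with $\bar\ell$ and fitted nuisance functions, has empirical mean zero.

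**Theorem 6.** *In the model given by Assumptions 1–3 and (1), at a law satisfying (5), the efficient influence function is $\psi[\bar\ell]$. Moreover,*

$$
\Upsilon_{\rm PLY}-\Upsilon_{\rm B}=\frac1{D^2}\sum_{k=2}^K\mathbb E\big[(Q_1-V)^2(s_{k+1}^\circ)^2\,p_k^\circ(1-p_k^\circ)\,(\ell_k-\bar\ell_k)^2\big]. \tag{8}
$$

*Under the regularity conditions in Appendix A.1.6, $\hat V_{\rm B}$ is regular and $\sqrt n(\hat V_{\rm B}-V)\overset d\to\mathcal N(0,\Upsilon_{\rm B})$. The ratio $\Upsilon_{\rm PLY}/\Upsilon_{\rm B}$ is unbounded over laws satisfying all the assumptions of PLY.*

The quantity $\Upsilon_{\rm PLY}$ is the bound for the formula of PLY viewed as a functional on an unrestricted model. By Theorem 6, it is generally not the bound under the assumptions that give the formula its causal meaning. The gain has a familiar source: weighting by covariates that predict treatment but not the response adds noise (Hahn, 2004; Rotnitzky and Smucler, 2020).

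## 5 Multiply robust off-policy learning

In (2), $Q_{k+1}$ is averaged under the probability kernel $f\mapsto M_k^a(s_{k+1}f)/s_k^a$, evaluated at $a=\pi_k$. These kernels do not depend on the policy. Maximizing over $a$ at each backward step therefore gives the always-survivor-optimal regime among all policies.

For a restricted class $\Pi$, such as linear rules, let $\pi^*$ maximize $V_{\rm AS}$ over $\Pi$. Let $\hat\pi$ maximize the cross-fitted $\hat V$ over $\Pi$, up to an error $o_p(n^{-1/2})$.

**Theorem 7.** *Under Assumptions 1–3 and the regularity conditions in Appendix A.1.7,*

$$
V_{\rm AS}(\pi^*)-V_{\rm AS}(\hat\pi)=o_p(n^{-1/2}),\qquad \sqrt n\{\hat V(\hat\pi)-V_{\rm AS}(\pi^*)\}\overset d\to\mathcal N(0,\Upsilon(\pi^*)).
$$

The conditions ask for a well-separated optimum and for nuisance fits that behave uniformly over $\Pi$. The twice-differentiable value function and the margin condition used in Theorem 5 of PLY are not needed.

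## 6 Numerical examples

Both examples have $K=2$, no censoring, no first-stage deaths and a fair coin for $A_1$. In both, $X_2$ is Bernoulli$(1/2)$, independent of $X_1$ and unaffected by treatment. All numbers are population quantities.

**Bias when (1) fails.** Let $X_1$ be constant and $A_2$ a fair coin. Survival is the same under all treatments, with probability $0.9$ if $X_2=1$ and $0.1$ otherwise. Let $Y^{\bar a}=a_1(X_2-0.7)$. Every assumption of PLY holds except their Assumption 4.

Withholding the first treatment has value $0$. Giving it has value $0.9-0.7=0.2$, which (3) recovers. The formula of PLY returns $0.5-0.7=-0.2$ and selects the worse treatment.

**Efficiency when (1) holds.** Let $X_1$ be a fair sign and $Y^{\bar a}=X_1+e$, with independent standard normal $e$. Let $S_2^{00}$ be an independent fair coin, and let all other sequences ensure survival. After $A_1=1$, $A_2$ is a fair coin. After $A_1=0$, the probability of $A_2=0$ is $\eta$ if $X_2=0$ and $1-\eta$ otherwise. All assumptions of PLY hold for $0<\eta<1$, as does (5).

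For the policy that always treats, $V=0$, $D=1/2$ and

$$\psi[\ell]=X_1+X_1\ell_2(2S_2-1)+4A_1A_2e .$$

The three terms are orthogonal, $\mathbb E[\ell_2^2]=1/\{\eta(1-\eta)\}$, and $\mathbb E[\bar\ell_2^2]=4$. Hence

$$\Upsilon_{\rm PLY}=5+\frac1{\eta(1-\eta)},\qquad \Upsilon_{\rm B}=9 .$$

The ratio is about $2.9$ at $\eta=0.05$ and diverges as $\eta\to0$.

## 7 Discussions

**Scope.** Assumption 3 compares counterfactual worlds. By Theorem 2(i), data can challenge our assumptions only through the inequality $\Gamma_K\le1$. The minimality in Theorem 2(ii) concerns the family PI($t$), and assumptions of another kind may also identify the value. Our constants can grow exponentially in $K$. When (5) fails, Theorem 4 still holds, but we make no efficiency claim.

**Practical considerations.** Restriction (1) can be examined by regressing survival on the time-varying covariates. When it is credible, $\hat V_{\rm B}$ is the efficient choice. Otherwise $\hat V$ should be used. We have not studied finite-sample performance.

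## A Appendix

### A.1 Proof of theoretical results

We write $V=V_{\rm AS}(\pi)$. Constants $c$ depend only on $K$ and the assumed bounds. By (2), $\epsilon^K\le s_k^a\le1$ and $|Q_k|\le L$ for $k\le K$.

We use the g-formula (Robins, 1986) in the following form. Under Assumption 1,

$$
\mathbb E[S_k^{\bar a}f(H_{k+1}^{\bar a})\mid H_k^{\bar a}=h,\ S_{k-1}^{\bar a}=1]=M_k^{a_k}f(h).
$$

Regarding $M_k^a$ as a sub-probability kernel, the law of $H_k^{\bar a}$ restricted to $\{S_{k-1}^{\bar a}=1\}$ is therefore

$$\nu_k^{\bar a}=P_{X_1}\otimes M_1^{a_1}\otimes\dots\otimes M_{k-1}^{a_{k-1}}.$$

By positivity, it has the same null sets as the observed law of $H_k$ on $\{R_k=1,\bar A_{k-1}=\bar a_{k-1}\}$.

#### A.1.1 Proof of Theorem 1

Fix $\bar a$ and let $\bar a^{(k)}=(a_1,\dots,a_k,0,\dots,0)$. Since $\lambda(\bar a^{(k)})\le k$, Assumption 3(ii) shows that

$$u_k=\mathbb P\big(G=1\mid\bar X_K^{\bar a^{(k)}}=\bar x_K,\ S_K^{\bar a^{(k)}}=1\big)$$

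depends only on $\bar x_k$. If $\bar a^{(k)}=\mathbf 0$, then $u_k=1$ by Assumption 2. In particular, $u_0=1$.

Let $w_k=\mathbb P(G=1\mid H_k^{\bar a},S_{k-1}^{\bar a}=1)$. Both $\bar a^{(k)}$ and $\bar a^{(k-1)}$ begin with $\bar a_{k-1}$, so they share this history. Given the history, their probabilities of survival to the end are $s_k^{a_k}$ and $s_k$, by the g-formula. As $G=1$ implies survival under either sequence, we may compute $w_k$ along each:

$$u_ks_k^{a_k}=w_k=u_{k-1}s_k .$$

Thus $u_k=\Gamma_k$, which for $k=K$ is the first claim. Also $w_1=s_1$, so $\mathbb P(G=1)=D$.

Let $\chi^{\bar a}$ indicate that $a_k=\pi_k(H_k^{\bar a})$ for all $k$. Let $\mu^{\bar a}$ be the common conditional mean in Assumption 3(i), which also holds for $\bar a=\mathbf 0$ because $G=S_K^{\mathbf 0}$. Both are functions of $\bar X_K^{\bar a}$. Hence

$$
\mathbb E[GY^\pi]=\sum_{\bar a}\mathbb E[G\chi^{\bar a}\mu^{\bar a}]=\sum_{\bar a}\mathbb E[S_K^{\bar a}\Gamma_K\chi^{\bar a}Y^{\bar a}]=\mathbb E[M_1^\pi\cdots M_K^\pi(\Gamma_KY)].
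$$

By (2), $M_k^\pi(\Gamma_ks_{k+1}Q_{k+1})=\Gamma_{k-1}s_kQ_k$. Applying this for $k=K,\dots,1$ reduces the right side to $\mathbb E[s_1Q_1]$.

Finally, $\mathbb E[I_k^\pi S_kr_ks_{k+1}Q_{k+1}\mid H_k]=s_kQ_k$. Iterating gives $\mathbb E[W_KY]=\mathbb E[s_1Q_1]$. ∎

#### A.1.2 Proof of Theorem 2

*(i)* The inequality is necessary because $\Gamma_K$ is a probability by Theorem 1.

Conversely, suppose $\Gamma_K\le1$, and define $w_k=\Gamma_{k-1}s_k$ for $k\le K+1$. By (2), $M_k^aw_{k+1}=w_k$ for both values of $a$. Backward induction gives $0<w_k\le1$.

Draw $X_1$ from its observed law, and then draw $G'\sim\text{Bernoulli}(w_1)$. Generate potential trajectories along the tree of treatment sequences, with fresh randomness on each branch. From a living history $h$ under treatment $a$, the patient survives and moves to $h'$ according to

$$
\frac{w_{k+1}(h')}{w_k(h)}M_k^a(h,dh')\quad\text{if }G'=1,\qquad \frac{1-w_{k+1}(h')}{1-w_k(h)}M_k^a(h,dh')\quad\text{if }G'=0 .
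$$

She dies with the remaining probability. The first kernel has mass one. The second has mass $(p_k^a-w_k)/(1-w_k)\le1$.

By induction, the law of $H_k^{\bar a}$ restricted to survivors with $G'=1$ is $w_k\nu_k^{\bar a}$. For survivors with $G'=0$ it is $(1-w_k)\nu_k^{\bar a}$. Histories with $w_k=1$ cause no difficulty: they are not reached when $G'=0$, and $M_k^a(1-w_{k+1})=0$ there.

The two measures sum to $\nu_k^{\bar a}$. Drawing each $(A_k,C_k)$ from its observed conditional law, with fresh randomness, therefore gives Assumption 1 and reproduces the observed law.

If $G'=1$, the patient survives under every sequence. If $G'=0$, she dies under $\mathbf 0$, where $w_{K+1}=1$. So $G=G'=S_K^{\mathbf 0}$, and Assumption 2 holds. Lastly,

$$\mathbb P(G=1\mid\bar X_K^{\bar a},Y^{\bar a},S_K^{\bar a}=1)=\Gamma_K .$$

The right side involves neither $Y^{\bar a}$ nor covariates after $\lambda(\bar a)$, because factors with $a_j=0$ equal one. This gives Assumption 3.

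*(ii) Sufficiency.* Let $m(\bar a_k)$ be the minimum of $t$ over continuations of $\bar a_k$, so that $m(\bar a_k)\le k$. After each segment of length less than $K$, choose a next treatment that preserves $m$ and rename it $0$. No label changes along $\mathbf 0$, since $t$ vanishes only there. Assumptions 1 and 2 are unaffected.

If the last nonzero entry of a renamed sequence is at $k$, then $t(\bar a)=m(\bar a_K)=m(\bar a_k)\le k$. Independence of $G$ and $\bar X_K^{\bar a}$ given $\bar X_{t(\bar a)}^{\bar a}$ implies their independence given the longer history $\bar X_k^{\bar a}$. So Assumption 3 holds for the renamed treatments, and Theorem 1 applies.

*Necessity.* Suppose every continuation of $\bar b_k$ has $t>k$. Then $k<K$ and $\bar b_k$ is not all zero.

Let $G$ be a fair coin. Deaths occur only at stage $K$, with $S_K^{\mathbf 0}=G$ and $S_K^{\bar a}=1$ otherwise. All covariates are constant except $X_{k+1}\in\{-1,1\}$, and $Y=X_{k+1}$. Under $\bar b_k$, let $X_{k+1}$ have mean $\theta(2G-1)$ given $G$, where $|\theta|<1$. Under other segments, let it be a fair sign independent of $G$. Assign treatments by independent fair coins, without censoring.

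Assumptions 1, 2 and 3(i) hold. The independence in PI($t$) holds for continuations of $\bar b_k$ because it conditions on $X_{k+1}$. For other sequences it holds by construction. The observed law does not depend on $\theta$, yet every static policy continuing $\bar b_k$ has value $\theta$.

For the last assertion, suppose $t\ge\lambda$ and $t(\bar a)>\lambda(\bar a)=k$. Every other continuation of $\bar a_k$ has $t\ge\lambda>k$, so the criterion fails. ∎

#### A.1.3 Proof of Theorem 3

Call working functions *bounded* if $\epsilon'\le\hat\varphi_k^a,\hat s_k^a\le1$ and $|\hat Q_k|\le L'$ for fixed $\epsilon'>0$ and $L'<\infty$. Expectations treat them as fixed. The following lemma uses only Assumption 1(iii).

**Lemma 1.** *For bounded working functions, let $b_k=\mathbb E[\hat T_k\mid H_k]-s_k$ and $d_k=\mathbb E[\hat Z_k\mid H_k]-s_kQ_k$. Then*

$$\mathbb E[R_k(|b_k|+|d_k|)]\le c\sum_{j\ge k}\Delta_j .$$

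*Proof.* We have $b_{K+1}=d_{K+1}=0$. Iterated expectation gives

$$
\begin{aligned}
\mathbb E[I_k^aS_k\hat T_{k+1}\mid H_k]&=\varphi_k^a(s_k^a+M_k^ab_{k+1}),\\
\mathbb E[I_k^\pi S_k\hat Z_{k+1}\mid H_k]&=\varphi_k^\pi(s_k^\pi Q_k+M_k^\pi d_{k+1}).
\end{aligned} \tag{9}
$$

Substitute these into (4) and use $\varphi_k^\pi s_k^\pi=s_k/r_k$:

$$
b_k=\Big(1-\frac{\varphi_k^0}{\hat\varphi_k^0}\Big)(\hat s_k-s_k)+\frac{\varphi_k^0}{\hat\varphi_k^0}M_k^0b_{k+1}, \tag{10}
$$

$$
d_k=s_k\Big(1-\frac{\hat r_k}{r_k}\Big)(\hat Q_k-Q_k)+b_k\hat Q_k+\varphi_k^\pi\hat r_k\big(M_k^\pi d_{k+1}-\hat Q_kM_k^\pi b_{k+1}\big).
$$

Boundedness gives $\|\hat r_k-r_k\|\le c(\delta_k^\varphi+\delta_k^s)$. By Cauchy–Schwarz, the first term in each recursion has $L^1$ norm at most $c\Delta_k$. Also,

$$\mathbb E[R_k\varphi_k^aM_k^a|f|]\le\mathbb E[R_{k+1}|f(H_{k+1})|].$$

Backward induction, first for $b_k$ and then for $d_k$, completes the proof. ∎

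*Proof of Theorem 3.* By (4),

$$Z_k-T_kQ_{k-1}=T_k(Q_k-Q_{k-1})+I_k^\pi S_kr_k(Z_{k+1}-T_{k+1}Q_k).$$

Iterating shows that the two expressions for $\psi_\pi$ agree. Lemma 1 at the true functions gives $\mathbb E[\psi_\pi]=0$.

Take a bounded, mean-zero $g$ and put $dP_u=(1+ug)\,dP$. For any $\sigma$-field $\mathcal F$ and small $u$,

$$
\big|\mathbb E_u[f\mid\mathcal F]-\mathbb E[f\mid\mathcal F]\big|=\frac{|u\,\mathrm{Cov}(f,g\mid\mathcal F)|}{1+u\mathbb E[g\mid\mathcal F]}\le 4|u|\,\|g\|_\infty\,\mathbb E[|f|\mid\mathcal F].
$$

Hence $\varphi_k^a$, $p_k^a$, $s_k^a$ and $Q_k$ change by $O(u)$ uniformly. Since $\Gamma_K=1$ on $\{\bar A_K=\mathbf 0\}$ and (5) holds elsewhere, Theorem 2(i) places $P_u$ in the model for small $u$. The tangent space is therefore all of $L_0^2(P)$.

Apply Lemma 1 under $P_u$, with the nuisance functions of $P$ as working functions:

$$
uD\,\mathbb E[\psi_\pi g]=\mathbb E_u[Z_1-VT_1]=D_u(V_u-V)+O(u^2).
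$$

Thus $dV_u/du=\mathbb E[\psi_\pi g]$ at $u=0$. So $\psi_\pi$ is a gradient lying in the tangent space, and hence is the efficient influence function. ∎

#### A.1.4 Proof of Theorem 4

Part (i) uses Assumption 4. Parts (ii) and (iii) use Assumption 5.

**Assumption 4.** The parameter sets are compact. The working functions are continuous in their parameters and bounded as in A.1.3. The regressors $f_k^a,g_k$ are bounded. A correct model for $\varphi_k$ is fitted consistently. If the model for $s_k^a$, respectively $Q_k$, is correct, then every root of

$$
\Psi_k^s(\beta)=\sum_a\mathbb E[I_k^af_k^a\{s_k^a-s_k^a(\beta)\}],\quad\text{respectively}\quad \Psi_k^Q(\zeta)=\mathbb E[I_k^\pi g_ks_k^\pi\{Q_k-Q_k(\zeta)\}],
$$

gives the true function almost surely.

The root condition holds for generalized linear models with a strictly increasing link, when $f_k^a$ and $g_k$ are the model regressors. Misspecified fits need not converge.

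**Assumption 5.** The fits are bounded as in A.1.3. Either they are cross-fitted as in A.2.1, or $\hat T_1$ and $\hat Z_1$ lie in a fixed Donsker class.

Set $Y=0$ when it is unobserved. By (4), $|\hat T_k|\le c$ and $|\hat Z_k|\le c(1+|Y|)$. For two choices of policy and bounded working functions, distinguished by a prime, (4) also gives

$$
|T_1-T_1'|+|Z_1-Z_1'|\le c(1+|Y|)\sum_kR_k\Big\{|\pi_k-\pi_k'|+|Q_k-Q_k'|+\sum_a\big(|\varphi_k^a-\varphi_k'^a|+|s_k^a-s_k'^a|\big)\Big\}. \tag{11}
$$

By Assumption 1(iii), the factor $1+|Y|$ costs only a constant in $L^2$.

*(i)* The integrands in (6), and $\hat T_1$ and $\hat Z_1$, are continuous in the full parameter vector and have an integrable envelope. The parameter set is compact, so their empirical means converge uniformly (van der Vaart, 1998, Example 19.8).

We show by backward induction that $\Delta_k=o_p(1)$. Suppose this holds at all later stages. By (9), the population versions of (6) equal $\Psi_k^s$ and $\Psi_k^Q$ up to terms bounded by $c\,\mathbb E[R_{k+1}(|b_{k+1}|+|d_{k+1}|)]$. These terms are $o_p(1)$ by Lemma 1. Hence the two functions in (6) converge uniformly in probability to $\Psi_k^s$ and $\Psi_k^Q$.

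If the survival model is correct, $\Psi_k^s$ has a root, so the minimizer satisfies $\Psi_k^s(\hat\beta_k)=o_p(1)$. Compactness, continuity and the root condition give $\delta_k^s=o_p(1)$. The same argument applies to a correct model for $Q_k$.

Two of the three errors at stage $k$ thus vanish, and the third is bounded. So $\Delta_k=o_p(1)$. Lemma 1 now yields $\mathbb E_n[\hat T_1]\to D$ and $\mathbb E_n[\hat Z_1]\to DV$ in probability.

*(ii)* Put $\hat F=\hat Z_1-V\hat T_1$, so that $\hat V-V=\mathbb E_n[\hat F]/\mathbb E_n[\hat T_1]$. Lemma 1 bounds $|\mathbb E[\hat F]|$ and $|\mathbb E[\hat T_1]-D|$ by $c\sum_k\Delta_k$. The centered empirical means are $O_p(n^{-1/2})$, by Chebyshev's inequality conditional on the training folds or by the Donsker property. Since $D\ge\epsilon^K$, the bound follows.

*(iii)* Decompose, within each fold if cross-fitting is used,

$$
\mathbb E_n[\hat F]=D\,\mathbb E_n[\psi_\pi]+(\mathbb E_n-\mathbb E)[\hat F-D\psi_\pi]+\mathbb E[\hat F].
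$$

The last term is $o_p(n^{-1/2})$ by Lemma 1. By (11), $\hat F-D\psi_\pi$ tends to zero in $L^2$ in probability. The middle term is therefore $o_p(n^{-1/2})$, by conditional Chebyshev or asymptotic equicontinuity. Divide by $\mathbb E_n[\hat T_1]\to D$ and apply the central limit theorem. ∎

#### A.1.5 Proof of Theorem 5

We use random signs on a fine partition, in the manner of Robins and Ritov (1997) and Balakrishnan et al. (2023).

There is no censoring, deaths occur only at stage $k$, and treatments at other stages are fair coins. Covariates before stage $k$ are constant. Let $X_k=(\xi,\tau)$, where $\xi$ is uniform on $[0,1]$ and $\tau$ is an independent fair sign. For survivors, $X_{k+1}=\dots=X_{K+1}=Y$ is binary.

Cut $[0,1]$ into $m$ equal intervals. For $\omega\in\{-1,1\}^m$, let $\sigma(\xi)$ equal $\omega_i$ on the left half of interval $i$ and $-\omega_i$ on its right half. Define $P_\omega$ by the row for the chosen pair:

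| Pair | $\varphi_k^1$ | $p_k^0$ | $p_k^1$ | $\mathbb P(Y=1\mid H_k,A_k,S_k=1)$ |
|---|---|---|---|---|
| $\varphi,Q$ | $\frac12+\delta\sigma$ | $\frac14$ | $1$ | $\frac12+\delta'\sigma$ |
| $s,Q$ | $\frac12$ | $\frac14$ | $\frac12+\delta\sigma$ | $\frac12+\delta'\sigma$ |
| $\varphi,s$ | $\frac12-\delta\sigma$ | $\frac12+\delta'\sigma\tau$ | $1$ | $(1+\tau)/2$ |

Let $\mathcal P$ contain these laws for all $m$ and $\omega$. Here $s_k^a=p_k^a$, and $Q_k$ is the last column. Since $\int\sigma=0$, every $P_\omega$ has value $\mathbb E[s_kQ_k]/\mathbb E[s_k]=1/2$.

Let $P_0$ be the observed law obtained when $\sigma$ is replaced by an unobserved fair sign, drawn independently for each patient. Then $\varphi_k^1=1/2$, and Bayes' rule gives:

- first row: $p_k^0=\frac14$, $p_k^1=1$ and $Q_k=\frac12+2\delta\delta'$;
- second row: $p_k^0=\frac14$, $p_k^1=\frac12$ and $Q_k=\frac12+2\delta\delta'$;
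- third row: $p_k^0=\frac12+2\delta\delta'\tau$, $p_k^1=1$ and $Q_k=(1+\tau)/2$.

In each case, formula (3) equals $\frac12+2\delta\delta'$ under $P_0$. All these laws have $s_k^0\le s_k^1$ and $s_j^0=s_j^1$ for $j\ne k$. By Theorem 2(i), they are compatible with Assumptions 1–3.

At stages $j>k$, all the laws share the same nuisance functions. At stages $j<k$, they share $\varphi_j^a$ and $s_j^a$, while $Q_j$ equals the value. Take the functions of $P_0$ as working functions, except that $\hat Q_j=1/2$ for $j<k$. Properties (a) and (b) follow, using $|\delta'\sigma-2\delta\delta'|\le2\delta'$.

Now draw $\omega$ uniformly. If $\xi_1,\dots,\xi_n$ lie in distinct intervals, the signs $\sigma(\xi_i)$ are independent and fair. So the mixture of the $P_\omega^n$ is within total variation distance $n^2/m$ of $P_0^n$. Consequently,

$$
P_0^n\big(\tilde V\le\tfrac12+\delta\delta'\big)+2^{-m}\sum_\omega P_\omega^n\big(\tilde V>\tfrac12+\delta\delta'\big)\ge1-\frac{n^2}{m}.
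$$

Each event entails an error of at least $\delta\delta'$ under its law. Letting $m\to\infty$ proves (c). ∎

#### A.1.6 Proof of Theorem 6

Write $\rho_k=\varphi_k^\pi p_k^\pi$, and note that $s_1=s_1^\circ$.

**Assumption 6.** The fits of $\bar\varphi_k$, $s_k^\circ$, $\rho_k$ and $Q_k$ are cross-fitted, uniformly bounded and consistent in $L^2$. Fitted probabilities are bounded away from zero, and

$$
\sum_k\|\hat{\bar\varphi}_k-\bar\varphi_k\|\,\|\hat s_k^\circ-s_k^\circ\|+\sum_k\|\hat\rho_k-\rho_k\|\,\delta_k^Q+\|\hat s_1^\circ-s_1^\circ\|\,\delta_1^Q=o_p(n^{-1/2}). \tag{12}
$$

For example, (12) holds if every error is $o_p(n^{-1/4})$.

*Bias.* Under (1), $s_{k+1}$ is a function of $(X_1,\bar A_k)$. Hence (2) becomes

$$Q_k=\mathbb E[Q_{k+1}\mid H_k,I_k^\pi S_k=1].$$

Let $\hat T^{\rm B}$ be the fitted expression in braces in (7), with weights $\bar\ell$. It is $\hat T_1$ for the data with $X_2,\dots,X_K$ deleted. Along the untreated sequence, those data have propensities $\bar\varphi_k$ and, by (1), survival probabilities $p_k^\circ$. Put $b=\mathbb E[\hat T^{\rm B}\mid X_1]-s_1$. Recursion (10) bounds $\mathbb E|b|$ by a constant times the first sum in (12).

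Let $e_k=\hat Q_k-Q_k$, with $e_{K+1}=0$. Let $\Omega_k$ be the fitted $\widetilde W_k$, with $\Omega_0=\hat s_1^\circ$. Since $\mathbb E[\Omega_k(Q_{k+1}-Q_k)]=0$ for $k\ge1$, summation by parts gives

$$
\sum_{k=1}^K\mathbb E[\Omega_k(\hat Q_{k+1}-\hat Q_k)]=-\mathbb E[\hat s_1^\circ e_1]+\sum_{k=1}^K\mathbb E\Big[\Omega_{k-1}\Big(1-\frac{\rho_k}{\hat\rho_k}\Big)e_k\Big].
$$

Using $\mathbb E[s_1(Q_1-V)]=0$, the fitted bracket in (7) has mean, at the true $V$,

$$
\mathbb E[b(\hat Q_1-V)]+\mathbb E[(s_1-\hat s_1^\circ)e_1]+\sum_{k=1}^K\mathbb E\Big[\Omega_{k-1}\Big(1-\frac{\rho_k}{\hat\rho_k}\Big)e_k\Big]. \tag{13}
$$

This is bounded by a constant times the left side of (12). The fitted bracket converges in $L^2$ to $D\psi[\bar\ell]$, and $\mathbb E_n[\hat T^{\rm B}]\to D$. The decomposition used for Theorem 4(iii) gives

$$\hat V_{\rm B}-V=\mathbb E_n[\psi[\bar\ell]]+o_p(n^{-1/2}).$$

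*Efficiency.* The likelihood factors into the law of $X_1$ and the conditional laws of $(A_k,C_k)$, $S_k$ and $X_{k+1}$. Restriction (1) affects only the survival factors, and (5) is preserved by small bounded perturbations. So the tangent space is the closed span of:

1. mean-zero functions of $X_1$;
2. all conditional scores for $(A_k,C_k)$ given $H_k$;
3. functions $I_k^a\,g(X_1,\bar A_{k-1})(S_k-p_k^a)$;
4. functions $R_{k+1}\,g(H_{k+1})$ with mean zero given $(H_k,A_k,R_{k+1}=1)$.

Along bounded perturbations of these factors, all nuisance functions change by $O(u)$. Applying (13) under the perturbed law, as in A.1.3, shows that $\psi[\bar\ell]$ is a gradient.

Its term $s_1(Q_1-V)$ has type 1. Since $S_ks_{k+1}^\circ-s_k^\circ=s_{k+1}^\circ(S_k-p_k^\circ)$, its terms containing $\bar\ell_k$ have type 3. Its remaining terms have type 4. So it is the efficient influence function. An asymptotically linear estimator whose influence function is a gradient is regular, which covers $\hat V_{\rm B}$.

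*Variance gap.* We have

$$
\psi[\ell]-\psi[\bar\ell]=\frac{Q_1-V}{D}\sum_k(\ell_k-\bar\ell_k)s_{k+1}^\circ(S_k-p_k^\circ). \tag{14}
$$

Residuals from different likelihood factors are orthogonal. Under (1), iterated expectation gives

$$\mathbb E[\ell_k\mid X_1]=\prod_{j<k}p_j^\circ=\mathbb E[\bar\ell_k\mid X_1].$$

Both weights vanish when $J_k=0$, and $\bar\ell_k$ is a function of $X_1$ when $J_k=1$. Therefore $\mathbb E[(\ell_k-\bar\ell_k)\bar\ell_k\mid X_1]=0$. On $\{J_k=1\}$, the conditional variance of $S_k$ is $p_k^\circ(1-p_k^\circ)$, also a function of $X_1$.

It follows that (14) is orthogonal to $\psi[\bar\ell]$. Its second moment is the right side of (8), since $\ell_1=\bar\ell_1$. The second example of Section 6 shows that the ratio is unbounded. ∎

#### A.1.7 Proof of Theorem 7

We now display dependence on $\pi$. Let $d(\pi,\pi')^2=\sum_k\mathbb P\{R_k=1,\pi_k(H_k)\ne\pi_k'(H_k)\}$.

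**Assumption 7.**

(i) For sequences in $\Pi$, $V_{\rm AS}(\pi^{(m)})\to V_{\rm AS}(\pi^*)$ implies $d(\pi^{(m)},\pi^*)\to0$.

(ii) The fits are uniformly bounded and cross-fitted, and only $\hat Q_k^\pi$ depends on $\pi$. The rates in Theorem 4(iii) hold with $\delta_k^Q=\sup_\pi\|\hat Q_k^\pi-Q_k^\pi\|$.

(iii) Given the training data, the classes $\{\pi_k:\pi\in\Pi\}$ and $\{\hat Q_k^\pi:\pi\in\Pi\}$ have $L^2$ covering numbers at most $(B/u)^v$ at radius $u\le1$, under every finitely supported probability measure. The constants $B,v$ are fixed, and the classes used below are pointwise measurable.

We use Corollary 5.1 of Chernozhukov et al. (2014). Suppose a pointwise measurable class $\mathcal F$ with envelope $F$ has uniform covering numbers at most $(B/u)^v$ at radius $u\|F\|_2$, where $B\ge e$ and $v\ge1$. If $\sup_f\|f\|_2\le\sigma\le\|F\|_2$, then

$$
\mathbb E\sup_{f\in\mathcal F}\sqrt n\,|(\mathbb E_n-\mathbb E)f|\lesssim\sigma\sqrt{v\Lambda}+\frac{v\Lambda}{\sqrt n}\Big\|\max_{i\le n}F_i\Big\|_2,\qquad\Lambda=\log\frac{B\|F\|_2}{\sigma}, \tag{15}
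$$

where $F_i$ is $F$ at observation $i$. For fixed $\sigma$ and fixed $F\in L^2$, the last term tends to zero.

By (11) and Assumption 7(iii), the class $\{\hat Z_1^\pi\}$ satisfies this covering condition with envelope $c(1+|Y|)$. To see this, cover the component classes under the measure reweighted by $(1+|Y|)^2$. Lemma 1 gives

$$\sup_\pi\big|\mathbb E[\hat Z_1^\pi]-DV_{\rm AS}(\pi)\big|=o_p(n^{-1/2}).$$

The denominator $\mathbb E_n[\hat T_1]$ does not depend on $\pi$ and tends to $D$. Applying (15) in each fold shows that $\hat V$ is uniformly consistent on $\Pi$. Hence $V_{\rm AS}(\hat\pi)\to V_{\rm AS}(\pi^*)$ and $d(\hat\pi,\pi^*)\to0$ in probability.

By (2),

$$|Q_k^\pi-Q_k^{\pi'}|\le2L\,|\pi_k-\pi_k'|+c\sum_aM_k^a|Q_{k+1}^\pi-Q_{k+1}^{\pi'}|.$$

Jensen's inequality, positivity and backward induction give $\|Q_k^\pi-Q_k^{\pi'}\|\le c\,d(\pi,\pi')$. By (11) and Assumption 7(ii), $\hat Z_1^{\hat\pi}-\hat Z_1^{\pi^*}$ then tends to zero in $L^2$ in probability.

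Apply (15) in each fold to the differences $\hat Z_1^\pi-\hat Z_1^{\pi^*}$ of norm at most $\sigma$. Letting $n\to\infty$ and then $\sigma\to0$ yields

$$
\mathbb E_n[\hat Z_1^{\hat\pi}-\hat Z_1^{\pi^*}]=D\{V_{\rm AS}(\hat\pi)-V_{\rm AS}(\pi^*)\}+o_p(n^{-1/2}).
$$

The left side is at least $-o_p(n^{-1/2})$ by the choice of $\hat\pi$. The difference in braces is at most zero. Both are therefore $o_p(n^{-1/2})$. This proves the regret bound and gives $\hat V(\hat\pi)=\hat V(\pi^*)+o_p(n^{-1/2})$. Theorem 4(iii) at $\pi^*$ completes the proof. ∎

### A.2 Technical details

#### A.2.1 Cross-fitting algorithm

We follow Chernozhukov et al. (2018).

1. Split the sample into a fixed number of folds of comparable size.
2. For each fold, fit the nuisance functions on the other folds.
3. Evaluate (4) on the held-out fold, for $k=K,\dots,1$.
4. Pool the values of $\hat Z_1$ and $\hat T_1$ and take the ratio of their means.

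Nuisance errors are understood as maxima over folds.

#### A.2.2 Relation to the assumptions of PLY

Take $K=2$, where PLY define strata by $(S_2^{00},S_2^{01},S_2^{10},S_2^{11})$. Their monotonicity assumption implies Assumption 2.

Their Assumption 5(i) equates the conditional mean of $Y^{\bar a}$ across all strata that survive under $\bar a$. Averaging over these strata gives Assumption 3(i).

Assumption 3(ii) has content only for $\bar a=(1,0)$. Their Assumption 5(ii) equates the law of $X_2^1$ given $X_1$ across all strata with $S_2^{11}=1$. These include all strata with $S_2^{10}=1$, so Assumption 3(ii) follows. Their corresponding condition on $X_2^0$ is not needed.

Finally, by Bayes' rule and the g-formula, the law of $X_2^{a_1}$ given $(X_1,S_2^{a_1a_2}=1)$ has density

$$
\frac{p_2^{a_2}(X_1,a_1,x_2)}{\mathbb E[p_2^{a_2}(H_2)\mid X_1,I_1^{a_1}S_1=1]}
$$

with respect to its law given $(X_1,S_1^{a_1}=1)$. Their Assumption 4 states that the two laws coincide. This holds exactly when $p_2^{a_2}$ does not depend on $x_2$, which is (1).
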